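# Chiral gauge dependence of the non-Hermitian staggered Dirac spectrum in two-color QCD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The staggered Dirac operator $D$ of two-color QCD with a chiral U(1) gauge field realizes the non-Hermitian universality classes AI† and AII†. We ask how much of its spectrum is gauge invariant. For fundamental quarks and almost every configuration, we prove that the eigenvalues at fixed $|\det D|$ are local coordinates at almost every point of the chiral gauge orbit. Hence $|\det D|$ is the only analytic spectral invariant. For fundamental and adjoint quarks in the quenched theory at any finite couplings, we show that on a typical large configuration a gauge transformation can place a small but extensive number of eigenvalues exactly at prescribed points, with no others nearby. The points must lie in a narrow annulus near the maximal modulus and obey a weak non-clustering condition. The level statistics in this annulus are thus a choice of gauge. In the corresponding random matrix theories with $N$ sites per sublattice and fixed singular values, the gauge-invariant part of any spectral observable carries at most a fraction $1/(N+2)$ (AI†) or $2/(2N+1)$ (AII†) of its variance.

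## I. Introduction

Level statistics are a standard diagnostic of quantum chaos, and random matrix theory (RMT) sorts them into a few universality classes. For complex spectra the known bulk classes are Ginibre, AI† (complex symmetric) and AII† (complex self-dual) [1,2]. The last two are now accessible analytically: exact joint eigenvalue densities [3] and distributions [4] of complex spacing ratios [5] have been obtained.

Kanazawa and Wettig [6] found both classes in lattice gauge theory. One of their realizations couples staggered quarks of SU(2) to a chiral U(1) gauge field. The measured spacing ratios follow AII† for fundamental quarks and AI† for adjoint quarks. In this realization a chiral gauge transformation acts as $D\to hDh$, which is not a similarity transformation.

It has long been known that the eigenvalues of a chirally coupled Dirac operator depend on the gauge while the modulus of its determinant does not [7,8]. On the lattice the gauge degrees of freedom behave like a scalar field [9], and complex spectra in scalar backgrounds were studied numerically in [10]. To our knowledge the extent of the gauge dependence has not been determined. A count of real parameters on a lattice with $V$ sites suggests that it could be very large.

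| Representation | Class | Gauge orbit | Spectra with fixed $\lvert\det D\rvert$ |
|---|---|---|---|
| fundamental | AII† | $V-1$ | $V-1$ |
| adjoint | AI† | $V-1$ | $3V-1$ |

The equality in the first row needs both chiral pairing and Kramers degeneracy. It raises three questions. Is any function of the spectrum besides $|\det D|$ gauge invariant? Can the choice of gauge change the level statistics? And what does an average over gauges measure? We prove the following.

1. For fundamental quarks and generic configurations, the eigenvalues at fixed $|\det D|$ are local coordinates almost everywhere on the gauge orbit. This remains true when the chiral field is a pure gauge.
2. For both representations and typical large quenched configurations, the spectrum in a narrow annulus near $|\lambda|=4$ can be prescribed exactly. The prescribed set may contain a small positive fraction of all eigenvalues, provided it is not too clustered.
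3. In RMT, the average of any spectral observable over one gauge orbit reproduces its ensemble average at fixed singular values, with a root-mean-square error below $N^{-1/2}$ standard deviations.

The closest mathematical result we know is Friedland's theorem [11]: a matrix with nonzero principal minors can be given any spectrum by a complex diagonal multiplier. It does not apply here, because gauge transformations supply only phases. Our proof of result 2 combines Lifshitz's rare regions [12] with the Newton iteration that Craig and Pöschel used to construct potentials with given point spectrum [13,14]. Fragility of non-Hermitian level statistics under perturbations has been reported for open quantum systems [15]. In our setting the configuration is changed only by a gauge transformation.

Section II fixes the notation. Sections III, IV and V treat the three results in turn, and Sec. VI discusses their scope. Three technical steps are carried out in the appendices.

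## II. Chiral gauge transformations of the Dirac operator

### A. Block form

We use a periodic four-dimensional lattice $\Lambda$ with even extents $L_\mu\ge4$ and $V=2n$ sites. The operator of [6] is

$$
D_{xy}=\frac12\sum_\mu\eta_\mu(x)\big[U_\mu(x)\theta_\mu(x)\delta_{x+\mu,y}-U_\mu(y)^\dagger\theta_\mu(y)\delta_{x,y+\mu}\big].\tag{1}
$$

Here $\eta_\mu$ are the staggered phases, $\theta_\mu(x)=e^{i\varepsilon(x)\varphi_\mu(x)}$, and $\varepsilon(x)=\pm1$ is the parity of the site.

From now on $x$ denotes an even site and $y$ an odd site. For neighbors $x,y$, let $U_{xy}$ be the parallel transporter and $\theta_{xy}$ the chiral link variable. Put $\eta_{x,x\pm\mu}=\pm\eta_\mu(x)$ and $u_{xy}=\eta_{xy}U_{xy}$.

Define the dual of a matrix by $X^\#=J^{-1}X^{\mathsf T}J$. For fundamental quarks $J=i\tau_2$ on every site, and we set $q=2$. For adjoint quarks $J=1$, and we set $q=1$. In both cases $u^\#=u^\dagger$, so that

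$$
D=\begin{pmatrix}0&W\\-W^\#&0\end{pmatrix},\qquad W_{xy}=\tfrac12\theta_{xy}u_{xy}.\tag{2}
$$

The eigenvalues of $D$ are $\pm i\sqrt z$, where $z$ runs over the eigenvalues of the self-dual matrix $M=W^\#W$.

The gauge transformation $\varphi_\mu(x)\to\varphi_\mu(x)-\alpha(x)+\alpha(x+\mu)$ sends $D$ to $hDh$ with $h=e^{-i\varepsilon\alpha}$. Writing $g=h^2$, the transformed matrix $M$ is

$$
M_{yy'}=\frac14h_yh_{y'}\sum_{x\sim y,y'}g_x\,\theta_{xy}\theta_{xy'}\,u_{xy}^\dagger u_{xy'}.\tag{3}
$$

Conjugation with $h$ shows that its spectrum depends only on $g\in\mathrm U(1)^V$. A constant $\alpha$ acts trivially, and the orbit has dimension $V-1$.

### B. First consequences

The singular values of $W$ are gauge invariant. They give the spectrum of the anti-Hermitian staggered operator in which $\varphi_\mu$ is coupled as an ordinary vector field. In particular, $|\det D|$ is invariant.

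The sum rule of [6] states that the mean of $\lambda^2$ over the spectrum is $-2\langle\theta^2\rangle$, with the average taken over links. In the gauge $g$,

$$
\langle\theta^2\rangle=\frac1{8n}\sum_xg_xZ_x,\qquad Z_x=\sum_{y\sim x}\theta_{xy}^2g_y .
$$

For independent uniform $g_y$ we have $\mathbb E|Z_x|^2=8$ and $\mathbb E|Z_x|^4=120$. Hölder's inequality gives $\mathbb E|Z_x|\ge8^{3/2}/\sqrt{120}>2$. We can therefore choose the $g_y$ with $\sum_x|Z_x|>2n$ and then align the terms by means of the $g_x$. On every configuration the mean of $\lambda^2$ thus exceeds $1/2$ in one gauge and is below $-1/2$ in another.

The Wilson plaquette action is gauge invariant. A simulation without gauge fixing therefore samples each orbit with independent uniform phases $g$.

## III. Eigenvalues as coordinates on the gauge orbit

### A. Characteristic polynomial

In this section the quarks are fundamental. Call $S\subset\Lambda$ *balanced* if it contains equally many even and odd sites. Let $P_S$ be the determinant of the submatrix of $W$ whose block rows and block columns lie in $S$, and let $g^S$ be the product of $g$ over $S$.

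Let $w_{x1},w_{x2}$ be the two rows of $W$ at the site $x$, and let $f_{y1},f_{y2}$ be the unit row vectors at $y$. The antisymmetric matrix $J(z-M)=zJ-W^{\mathsf T}JW$ corresponds to the two-form

$$
z\sum_yf_{y1}\wedge f_{y2}-\sum_xw_{x1}\wedge w_{x2}.
$$

Its $n$th power yields the Pfaffian. A gauge transformation multiplies $P_S$ by $g^S$, so

$$
\det(z-M)=\Big[\sum_{k=0}^n(-1)^ke_kz^{n-k}\Big]^2,\qquad e_k=\sum_{|S|=2k}P_S\,g^S,\tag{4}
$$

with the last sum over balanced sets.

The spectrum is thus described by $n$ numbers $z_1,\dots,z_n$, or equivalently by their elementary symmetric functions $e_1,\dots,e_n$. Since $|e_n|^2=|\det D|$, an orbit with $\det D\ne0$ is mapped into the connected manifold

$$
\mathcal S=\{e\in\mathbb C^n:|e_n|^2=|\det D|\},\qquad\dim_{\mathbb R}\mathcal S=V-1.
$$

We call a configuration *regular* if $\det D\neq0$ and the map $g\mapsto e\in\mathcal S$ has rank $V-1$ for almost every $g$. Throughout, "almost every" refers to Haar measure.

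**Theorem 1.** *Let the quarks be fundamental.*

*(a) For every SU(2) field $U$, the configuration $(U,\theta)$ is regular for almost every $\theta$.*

*(b) For every chiral field $\theta$, including $\theta\equiv1$, it is regular for almost every $U$.*

On a regular orbit this has three consequences.

- In a uniformly random gauge the spectrum has a probability density on $\mathcal S$. In particular, the $z_k$ are almost surely distinct.
- Near almost every gauge, any sufficiently small displacement of $z_1,\dots,z_n$ that preserves $|z_1\cdots z_n|$ is produced by a gauge transformation.
- A real-analytic function of $e\in\mathbb C^n$ that is constant on the orbit is constant on an open subset of $\mathcal S$, and hence on all of $\mathcal S$. In this sense $|\det D|$ is the only analytic spectral invariant.

### B. Computation of the rank

Choose a nearest-neighbor path $x_1,y_1,x_2,\dots,x_n,y_n$ that visits every site once. Define

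$$
S_k=\{x_1,y_1,\dots,x_k,y_k\},\qquad S_k'=S_{k-1}\cup\{y_k,x_{k+1}\},
$$

and, for $1\le k<n$,

$$
\Delta_k=P_{S_k}\overline{P_{\Lambda\setminus S_k'}}-P_{S_k'}\overline{P_{\Lambda\setminus S_k}}.\tag{5}
$$

We show in App. A that, for a suitable path, $P_\Lambda\prod_k\Delta_k\neq0$ almost everywhere in both cases of the theorem. It remains to prove that this condition implies regularity.

We need the complex one-forms $de_k$, $d\bar e_k$ ($k<n$) and $de_n$ on $\mathrm U(1)^V$ to be linearly independent. Because $g^\Lambda=e_n/P_\Lambda$, we may replace the $\bar e_k$ by the polynomials

$$
\tilde e_k=g^\Lambda\,\overline{e_{n-k}}=\sum_{|S|=2k}\overline{P_{\Lambda\setminus S}}\;g^S .
$$

Order the monomials lexicographically, with $g_{y_1}\succ\dots\succ g_{y_n}\succ g_{x_1}\succ\dots\succ g_{x_n}$. Among balanced sets of size $2k$, the two largest monomials are $g^{S_k}$ and $g^{S_k'}$. Their coefficients in $e_k$ and $\tilde e_k$ form a $2\times2$ matrix with determinant $\Delta_k$. Hence two linear combinations of $e_k$ and $\tilde e_k$ have leading terms $g^{S_k}$ and $g^{S_k'}$.

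Together with $e_n/P_\Lambda$ we obtain $2n-1$ polynomials $F_i$. The span of their leading exponent vectors contains the indicator vectors of

$$
S_k\setminus S_{k-1}=\{x_k,y_k\}\quad\text{and}\quad S_k'\setminus S_{k-1}=\{y_k,x_{k+1}\}.
$$

These sets are the $2n-1$ edges of a path, and their indicator vectors are linearly independent. So the matrix of leading exponents has a nonzero maximal minor.

Take the same minor of the matrix $(g_w\,\partial F_i/\partial g_w)_{i,\,w\in\Lambda}$. It is a polynomial in $g$. The coefficient of the product of all leading monomials is the nonzero minor just found. A nonzero polynomial vanishes only on a null subset of $\mathrm U(1)^V$, which proves Theorem 1. ∎

## IV. Prescribing an extensive number of eigenvalues

### A. Statement

Theorem 1 does not say how far the eigenvalues can be moved. The next result is global and uniform in the volume, but it concerns only part of the spectrum. Put $r_0=(62+\sqrt2)/4$.

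**Theorem 2.** *Let the quarks be fundamental or adjoint. Let $(U,\theta)$ be distributed according to the quenched Wilson measure with any fixed finite couplings. There are constants $c>0$, $L_0$ and $r_0<r_1<r_2<r_3<16$ such that, if all $L_\mu\ge L_0$, the following holds with probability at least $1-e^{-cV}$.*

*For every set of distinct points $\zeta_1,\dots,\zeta_m$ with $r_2\le|\zeta_j|\le r_3$ and*

$$
\sum_{i\ne j}|\zeta_i-\zeta_j|^{-1/2}\le cV^2,\tag{6}
$$

*there is a gauge in which the eigenvalues of $D$ with $|\lambda|^2\ge r_1$ are exactly $\pm i\sqrt{\zeta_j}$, each with algebraic multiplicity $q$.*

*For fundamental quarks the same holds with $\theta\equiv1$.*

Condition (6) allows $m=c'V$ points for small $c'$. It is satisfied by a triangular lattice filling the annulus. For a point process whose two-point function is bounded by a constant times $m^2$, the sum has mean $O(m^2)$. Such a process satisfies (6) with probability as close to one as desired if $c'$ is small. One and the same configuration therefore has crystalline, Poisson and Ginibre spectra in the annulus, in three different gauges.

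The proof uses a background gauge that suppresses large eigenvalues, together with local modifications that each create one tunable eigenvalue. We write $|w-w'|$ for the maximum-norm distance of sites and $\Gamma$ for the circle $|z|=r_1$.

### B. Background gauge

A row of (3) consists of 64 terms of norm $1/4$. The eight terms with $y'=y$ are multiples of the unit matrix. Suppose that the two neighbors $x,x'=y\pm\hat1$ satisfy

$$
\operatorname{Re}\Big[g_x\theta_{xy}^2\,\overline{g_{x'}\theta_{x'y}^2}\Big]\le0.\tag{7}
$$

Then two of these eight terms add up to a term of norm at most $\sqrt2/4$, and

$$
\sum_{y'}\|M_{yy'}\|\le r_0 .\tag{8}
$$

Each even site occurs in two conditions (7). Given the other phases, each condition restricts $g_x$ to a closed half circle, and two closed half circles always meet. Any partial choice of the $g_x$ can therefore be completed site by site, so that all conditions involving a new site hold.

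### C. A tunable bound state

We first work on $\mathbb Z^4$ without color. Let $T_{xy}=1/2$ for neighbors, and let $t_x$ be the row of $T$ at $x$, written as a column. For signs $\sigma_x=\pm1$, consider the real symmetric operator

$$
A_\sigma=T^{\mathsf T}\sigma T=\sum_x\sigma_xt_xt_x^{\mathsf T}.
$$

Choose $\sigma$ so that $\sigma_{x+2\cdot\hat1}=-\sigma_x$. Then (8) gives $\|A_\sigma\|\le r_0$. For $\sigma\equiv1$ the top of the spectrum is 16, so some finitely supported vector has Rayleigh quotient above $r_0$. Changing finitely many signs from $-1$ to $+1$ is therefore enough to push the top of the spectrum above $r_0$.

Make these changes one at a time, and stop when this first happens. Let $x_*$ be the last site changed, let $t=t_{x_*}$, and let $A'$ be the operator before the last change. Every change is a positive perturbation, so $\|A'\|\le r_0$. We call the finite set of odd neighbors of the changed sites the *core*.

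Now give $x_*$ the phase $e^{i\gamma}$. The operator becomes $A(\gamma)=A'+(1+e^{i\gamma})tt^{\mathsf T}$. For $|z|>r_0$ put $G=(z-A')^{-1}$ and $f(z)=t^{\mathsf T}Gt$. Then

$$
(z-A(\gamma))^{-1}=G+\frac{(1+e^{i\gamma})\,Gtt^{\mathsf T}G}{1-(1+e^{i\gamma})f(z)}.\tag{9}
$$

The function $f$ is the Stieltjes transform of a positive measure on $[-r_0,r_0]$. It is nonreal off the real axis, negative for $z<-r_0$, and has negative derivative for $z>r_0$. At $\gamma=0$ the denominator in (9) therefore has exactly one zero $z_0$ in $|z|>r_0$. This zero is simple and positive.

Fix $r_1\in(r_0,z_0)$. For small $\gamma$ there is exactly one zero $z(\gamma)$ in $|z|\ge r_1$. It is analytic in $\gamma$ and does not lie on $\Gamma$.

The modulus $|z(\gamma)|$ is not constant. Indeed,

$$
\operatorname{Re}f(z(\gamma))=\operatorname{Re}\frac1{1+e^{i\gamma}}=\frac12 .
$$

If $z(\gamma)$ traced an arc of the circle $|z|=z_0$, analyticity would give $\operatorname{Re}f=1/2$ on the whole circle. This contradicts $f(-z_0)<0$. So $|z(\gamma)|$ is strictly monotonic on some interval $[0,\gamma_0]$. Choose $r_2<r_3$ and $\rho>0$ such that its range contains $[r_2-\rho,r_3+\rho]$.

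To include color we use the following model links.

| Representation | $\theta_{xy}$ | $U_{xy}$ | $W$ |
|---|---|---|---|
| fundamental | $1$ | $\eta_{xy}\mathbb 1_2$ | $T\otimes\mathbb 1_2$ |
| adjoint | $\eta_{xy}$ | $\mathrm{diag}(1,\eta_{xy},\eta_{xy})$ | $T\oplus W_0\oplus W_0$ |

Here $W_0$ is the free staggered block. Since $\|W_0\|=2$, the two extra adjoint channels contribute blocks of norm at most $4<r_0$ to $M$.

Use the phases constructed above on the even sites, and $g_y=e^{i\omega}$ on all odd sites. For $r_2-\rho\le|v|\le r_3+\rho$, the equation $v=e^{i\omega}z(\gamma)$ determines $\gamma$ and $e^{i\omega}$ continuously. Call the resulting operator $M_v$.

Its spectral projection for the exterior of $\Gamma$ is $\psi_v\psi_v^\#$, where $\psi_v$ has $q$ columns. These columns are the vector $Gt/\sqrt{-f'}$ at $z(\gamma)$, placed in the color channels that carry $T$. Define $s>0$ by $e^{4s}=r_1/r_0$. All operators have range 2, so the Neumann series and (9) give

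$$
\begin{gathered}
M_v\psi_v=v\psi_v,\qquad\psi_v^\#\psi_v=\mathbb 1_q,\qquad\|\psi_v(y)\|\le Ce^{-2s|y|},\\
\|(z-M_v)^{-1}_{yy'}\|\le Ce^{-2s|y-y'|}\qquad(z\in\Gamma),
\end{gathered}\tag{10}
$$

uniformly in $v$.

### D. Placing the bound states

Let $R$ be a large integer, to be fixed below, and assume $L_\mu\ge10R$. Take at least $V/(20R)^4$ cubes of radius $4R$ whose centers have even coordinates and mutual distances at least $10R$. Call a cube *good* if all its links are within $1/R$ of the model links.

The part of the action that involves the links of one cube is bounded. Conditioned on all other links, the cube is therefore good with a probability bounded below by a positive constant that depends only on $R$ and the couplings. By comparison with a binomial variable, there is $c_1>0$ such that at least $c_1V$ cubes are good with probability at least $1-e^{-c_1V}$. We work on this event, which does not depend on the $\zeta_j$.

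Put $a_{ij}=|\zeta_i-\zeta_j|^{-1/4}$ and $a_{ii}=0$. For every nonempty set $I$ of indices, the Cauchy–Schwarz inequality and (6) give

$$
\frac1{|I|}\sum_{i,j\in I}a_{ij}\le\Big(\sum_{i,j}a_{ij}^2\Big)^{1/2}\le\sqrt c\,V .
$$

By repeatedly removing an index with the smallest row sum, we can order the points so that $\sum_{j<i}a_{ij}\le\sqrt c\,V$ for all $i$.

In this order, assign to $\zeta_i$ the center $w_i$ of a good cube, subject to $|w_i-w_j|>a_{ij}^{1/4}$ for all $j<i$. Since $a_{ij}^{1/4}>1/2$, at most $256\sum_{j<i}a_{ij}$ sites are excluded. The assignment succeeds if $256\sqrt c<c_1$, and it gives

$$
|\zeta_i-\zeta_j|\ge|w_i-w_j|^{-16}\qquad(i\ne j).\tag{11}
$$

For $v=(v_j)$ in the polydisc $|v_j-\zeta_j|\le\rho$, define a gauge as follows. In the cube around $w_j$, use the translated phases of $M_{v_j}$, with a continuous choice of $\omega_j$. On the remaining odd sites put $h_y=1$. On the remaining even sites complete the gauge as in Sec. IV B, independently of $v$. In the cubes $\theta^2=1+O(1/R)$. For large $R$, the bound (8) therefore holds in every row outside the $m$ cores.

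### E. Exact tuning

The bound states interact, and their couplings can be much larger than the level spacing. Two lemmas deal with this. For block matrices whose indices are located at lattice sites, with the index $j$ located at $w_j$, let

$$
\|X\|_s=\max\Big\{\max_w\sum_{w'}e^{s|w-w'|}\|X_{ww'}\|,\ \max_{w'}\sum_we^{s|w-w'|}\|X_{ww'}\|\Big\}.
$$

This norm is submultiplicative and invariant under $\#$. We identify vectors in $\mathbb C^m$ with diagonal matrices of scalar $q\times q$ blocks.

**Lemma 1.** *For large $R$, the eigenvalues of $M$ in $|z|\ge r_1$, with multiplicities, are the eigenvalues of an $m\times m$ matrix $v+K(v)$ of $q\times q$ blocks. Here $K=K^\#$ is continuous in $v$ and $\|K\|_s\le C/R$. The constant $C$ and the required size of $R$ depend only on the model of Sec. IV C.*

**Lemma 2.** *Assume (11). There is $\delta_0>0$, depending only on $s$, with the following property. For every $K=K^\#$ with $\|K\|_s\le\delta\le\delta_0$ there is $\xi(K)\in\mathbb C^m$, continuous in $K$ and with $|\xi_j|\le3\delta$, such that $\zeta+\xi(K)+K$ is similar to $\zeta$.*

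The lemmas are proved in Apps. B and C. Fix $R$ so large that $C/R\le\min(\delta_0,\rho/3)$. Then

$$
v\mapsto\zeta+\xi(K(v))
$$

maps the polydisc continuously into itself. By Brouwer's theorem it has a fixed point. There $v+K(v)$ is similar to $\zeta$, and Theorem 2 follows. ∎

## V. Gauge averages in chiral random matrix theory

### A. A variance bound

The gauges of Theorem 2 are specially constructed. To see what a random gauge does, we turn to the chiral ensembles of [6]. Up to a factor $i$ in the eigenvalues they have the form (2), with $W$ a complex Gaussian matrix of dimension $qN$. Here $q=1$ gives class AI† and $q=2$ gives class AII†.

We regard each block index as a site. A gauge transformation is then $W\to hWh'$, where $h$ and $h'$ are diagonal unitary matrices with scalar $q\times q$ blocks.

Conditioned on its singular values $\Sigma$, the matrix is $W=U_1\Sigma U_2$ with independent Haar matrices $U_1,U_2\in\mathrm U(qN)$. Let $\mathbb E_\Sigma$ and $\operatorname{Var}_\Sigma$ refer to this distribution.

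**Theorem 3.** *Fix $N$ and $\Sigma$. Let $F$ be any square-integrable function of the eigenvalues of $D$, and let $\langle F\rangle_g$ be its average over the gauge orbit. Then*

$$
\mathbb E_\Sigma\big|\langle F\rangle_g-\mathbb E_\Sigma F\big|^2\le\frac{\operatorname{Var}_\Sigma F}{N+a},\tag{12}
$$

*where $a=2$ in class AI† and $a=1/2$ in class AII†.*

No smoothness or spectral averaging is needed. For example, $F$ may be a single spacing ratio in the bulk or the smallest eigenvalue modulus. At fixed $\Sigma$, at least a fraction $1-1/(N+a)$ of its variance comes from the choice of gauge. Taking indicator functions shows that one orbit reproduces the probability at fixed $\Sigma$ of any given spectral event, with root-mean-square error at most $1/(2\sqrt{N+a})$.

### B. Reduction to a constant term

The group $\mathcal K=\{A\in\mathrm U(qN):A^\#A=1\}$ is $\mathrm O(N)$ or $\mathrm{USp}(2N)$. For $A,B\in\mathcal K$, the map $W\to AWB$ conjugates $M$, so it leaves $F$ invariant.

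We use the following standard facts [16, Chs. VI.10 and VII]. For other applications to these symmetry classes see [17].

An irreducible representation of $\mathrm U(qN)$ contains at most one $\mathcal K$-invariant unit vector, up to a phase. Those that contain one are labeled by integers $\kappa_1\ge\dots\ge\kappa_N$. The expectation value of $h$ in this vector is the normalized Jack polynomial with parameter $a$, evaluated at $g=h^2$:

$$
\Omega_\kappa(g)=\sum_{\nu\in\mathbb Z^N}b_\kappa(\nu)g^\nu,\qquad\Omega_\kappa(1)=1 .
$$

Negative parts of $\kappa$ are included by multiplying with a power of $\prod_ig_i$. The polynomial is symmetric. Its exponents satisfy $\kappa_N\le\nu_i\le\kappa_1$ and $\sum\nu_i=\sum\kappa_i$. It is an eigenfunction of

$$
\mathcal L=\sum_i(g_i\partial_i)^2+\frac1a\sum_{i<j}\frac{g_i+g_j}{g_i-g_j}(g_i\partial_i-g_j\partial_j)
$$

with eigenvalue $E_\kappa=\sum_i\kappa_i^2+a^{-1}\sum_{i<j}(\kappa_i-\kappa_j)$.

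Each $b_\kappa(\nu)$ is the squared norm of a weight component of the invariant vector, so it is nonnegative. In particular, $b_\kappa(0)$ is the squared norm of the gauge average of that vector.

Decompose $L^2(\mathrm U(qN)\times\mathrm U(qN))$ orthogonally into irreducible subspaces for the action $(U_1,U_2)\to(AU_1,U_2B)$. Each component of $F-\mathbb E_\Sigma F$ is $\mathcal K\times\mathcal K$ invariant and has labels $(\kappa,\kappa')\ne(0,0)$. Gauge averaging preserves each subspace and multiplies the squared norm of the component by $b_\kappa(0)b_{\kappa'}(0)$. So (12) follows from

$$
b_\kappa(0)\le\frac1{N+a}\qquad(\kappa\ne0).\tag{13}
$$

To prove (13) we take the constant term of $\mathcal L\Omega_\kappa=E_\kappa\Omega_\kappa$, as in Freudenthal's recursion for weight multiplicities. The term $(i,j)$ of $\mathcal L$ preserves the exponents of all other variables and the total degree. Only powers of $\tau=g_i/g_j$ can therefore contribute. Apart from the factor $1/a$, this term sends $\tau^p+\tau^{-p}$ to

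$$
2p\,\frac{\tau+1}{\tau-1}(\tau^p-\tau^{-p}),
$$

whose constant term is $4p$. Let $\ell=\kappa_1-\kappa_N$, so that $2p\le\ell$, and let $\hat\imath$ denote the unit vectors of $\mathbb Z^N$. We obtain

$$
E_\kappa b_\kappa(0)=\frac1a\sum_{i\ne j}\sum_{p\ge1}2p\,b_\kappa(p\hat\imath-p\hat\jmath)\le\frac\ell a\big[1-b_\kappa(0)\big].
$$

If $b_\kappa(0)>0$, then $\sum\kappa_i=0$. For $\kappa\neq0$ this forces $\kappa_1\ge1$ and $\kappa_N\le-1$, so $\sum\kappa_i^2\ge\ell>0$. Moreover $\sum_{i<j}(\kappa_i-\kappa_j)\ge(N-1)\ell$. Hence $E_\kappa\ge\ell(a+N-1)/a$, which gives (13). ∎

## VI. Conclusions and outlook

For fundamental quarks and generic configurations, the chiral gauge freedom is locally as large as the freedom of the spectrum at fixed $|\det D|$. For both representations it suffices, on typical large quenched configurations, to prescribe an extensive number of eigenvalues in a narrow annulus. Level statistics of the operator (1) are therefore defined only after a distribution of gauges has been specified.

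This does not conflict with the data of [6]. The uniform distribution is the natural choice, and averages over it are gauge-invariant observables. Theorem 3 shows that in RMT it already generates nearly all spectral fluctuations at fixed singular values. Our results do not address the second realization in [6], with an imaginary chiral chemical potential, where no chiral gauge field is integrated over.

Theorem 2 has two limitations. Its annulus lies in $3.98<|\lambda|<4$, next to the bound $\|D\|\le4$. Its constant $c$ is extremely small, since the proof uses rare regions. We have not shown that the statistics in the bulk of the lattice spectrum can be prescribed.

Two further problems remain open. One is to classify the spectral invariants for adjoint quarks, where a single orbit is too small to fill the space of spectra. The other is a lattice version of (12). The latter can be explored numerically by diagonalizing $hDh$ for one configuration and many random $h$.

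## Appendix A: Nonvanishing of the minors

We choose the path of Sec. III B as follows. List the rows of the lattice in direction 1 so that consecutive rows are adjacent. Traverse them alternately forward and backward, starting at the origin. The dimers $x_ky_k$ then occupy the same positions $\{0,1\},\{2,3\},\dots$ in every row.

These dimers give perfect matchings of $\Lambda$, $S_k$ and $\Lambda\setminus S_k$. The set $S_k'$ is matched by the dimers in $S_{k-1}$ and the link $y_kx_{k+1}$.

The functions $P_\Lambda$ and $\Delta_k$ are real analytic on a connected manifold of link variables. It is enough to show that none of them vanishes identically.

*Case (a).* Fix $U$. Then $P_S$ is a polynomial in the $\theta_l$ for the links $l$ inside $S$. For a perfect matching of $S$, the product of the $\theta_l^2$ over its links has coefficient $4^{-|S|/2}$, because $\det u_l=1$.

So $P_\Lambda$ and $P_{\Lambda\setminus S_k}$ are nonzero polynomials, and $P_{S_k'}$ depends on the link $y_kx_{k+1}$. None of the other three sets in (5) contains both ends of this link. Hence $\Delta_k\not\equiv0$.

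*Case (b).* Fix $\theta$. Since $-1\in\mathrm{SU}(2)$, the $u_l$ range over all of SU(2). We restrict them to $u_l=\mathrm{diag}(\tau_l,\tau_l^{-1})$ with $|\tau_l|=1$. The two colors decouple, and

$$
P_S=4^{-|S|/2}\,Q_S(\tau)\,Q_S(\tau^{-1}),\qquad Q_S(\tau)=\sum_{\mathcal M}\pm\prod_{l\in\mathcal M}\theta_l\tau_l ,
$$

where $\mathcal M$ runs over the perfect matchings of $S$. Different matchings give different monomials. So $P_S\not\equiv0$ if $S$ has a perfect matching. Furthermore, $P_S$ depends on $\tau_l$ if $l$ belongs to some but not all perfect matchings of $S$.

Suppose that $\Delta_k\equiv0$. The second product in (5) is nonzero, so all four factors are nonzero. Among the four sets, only $S_k$ contains the link $x_ky_k$, and only $\Lambda\setminus S_k$ contains the link $x_{k+1}y_{k+1}$. Hence $P_{S_k}$ is independent of the first link, and $P_{\Lambda\setminus S_k}$ is independent of the second.

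If $x_ky_k$ is not in the first row, the parallel dimer in the preceding row lies in $S_k$. Replacing these two dimers by the other two sides of their plaquette gives a matching of $S_k$ without $x_ky_k$. This is a contradiction.

If $x_ky_k$ is in the first row, then $x_{k+1}y_{k+1}$ is not in the last row. The same replacement with the parallel dimer in the following row gives a contradiction for $\Lambda\setminus S_k$. ∎

## Appendix B: Effective matrix for the bound states

We prove Lemma 1. All error terms refer to $\|\cdot\|_s$ and are uniform in $V$, $m$, $v$ and $z\in\Gamma$.

To every odd site $y$ we assign a comparison operator $M^{(y)}$. If $|y-w_j|\le2R$ for some $j$, it is the translate of $M_{v_j}$ to $w_j$. Otherwise it is $M$ with all rows in the cores set to zero.

In the second case, (8) and the Neumann series show that the spectrum of $M^{(y)}$ lies inside $\Gamma$ and that the resolvent bound in (10) holds. In both cases, for large $R$, the matrix elements of $M$ and $M^{(y)}$ differ by at most $C/R$ within distance $R+2$ of $y$.

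Let $\phi_y$ be the block column of $(z-M^{(y)})^{-1}$ at $y$, and let $\chi_y$ be the indicator function of the ball of radius $R$ around $y$. Let $G_0(z)$ be the matrix with columns $\chi_y\phi_y$. Then $\|G_0\|_s\le C$ and $(z-M)G_0=1+E$, where the column of $E$ at $y$ is

$$
[\chi_y,M^{(y)}]\phi_y+(M^{(y)}-M)\chi_y\phi_y .
$$

It follows that

$$
\|E_{y'y}\|\le C\big(R^{-1}+\mathbb 1_{|y'-y|\ge R-2}\big)e^{-2s|y'-y|},
$$

and so $E=O(1/R)$. For large $R$, the matrix $M$ thus has no eigenvalue on $\Gamma$, and $(z-M)^{-1}=G_0+O(1/R)$.

The spectral projection of $M$ for the exterior of $\Gamma$ is the self-dual matrix

$$
\Pi=1-\oint_\Gamma\frac{dz}{2\pi i}\,(z-M)^{-1}.
$$

If we replace the resolvent by $G_0$, the column at $y$ becomes the truncated column of the translated $\psi_{v_j}\psi_{v_j}^\#$ when $|y-w_j|\le2R$. All other columns become zero.

Let $\Psi$ be the matrix whose $j$th block column is $\psi_{v_j}$, translated to $w_j$ and cut off at distance $R/2$. By (10), $\|\Psi\|_s\le C$ and all truncation errors are exponentially small in $R$. Therefore

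$$
\Pi=\Psi\Psi^\#+O(1/R),\qquad\Psi^\#\Psi=1+O(1/R),\qquad M\Psi=\Psi v+O(1/R).
$$

The matrix $B=\Psi^\#\Pi\Psi=1+O(1/R)$ is self-dual. Define $B^{-1/2}$ by its power series and put $\hat\Psi=\Pi\Psi B^{-1/2}$. Then

$$
\hat\Psi^\#\hat\Psi=1,\qquad\Pi\hat\Psi=\hat\Psi,\qquad\hat\Psi=\Psi+O(1/R).
$$

The matrix $\Pi-\hat\Psi\hat\Psi^\#$ is idempotent and has norm less than 1, so it vanishes. The columns of $\hat\Psi$ are thus a basis of the range of $\Pi$. In this basis $M$ acts as

$$
\hat\Psi^\#M\hat\Psi=v+O(1/R).
$$

This matrix is self-dual and continuous in $v$. ∎

## Appendix C: Solution of the inverse problem

We prove Lemma 2 by the method of [13,14], arranged so that self-duality is preserved. This matters for $q=2$. The diagonal blocks of a self-dual matrix are scalars, so one complex parameter per bound state can cancel them.

Let $s_p=s(1+2^{-p})/2$. We construct $X_p$, $\xi_p$ and $E_p=E_p^\#$ such that

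$$
X_p^\#X_p=1,\qquad X_p^\#(\zeta+\xi_p+K)X_p=\zeta+E_p,
$$

with

$$
\|X_p-1\|_{s_p}\le\tfrac15,\qquad\epsilon_p:=\|E_p\|_{s_p}\le2^{-17p}\delta .\tag{C1}
$$

We start from $X_0=1$, $\xi_0=0$ and $E_0=K$.

Consider the linear map that sends $d\in\mathbb C^m$ to the diagonal of $X_p^\#dX_p$. In the maximum norm it differs from the identity by at most $2/5+1/25<1/2$. So there is a unique $d$ for which

$$
F=E_p+X_p^\#dX_p
$$

has vanishing diagonal blocks. It satisfies $\max_j|d_j|\le2\epsilon_p$, and $\|F\|_{s_p}\le4\epsilon_p$.

Put $Y_{ij}=F_{ij}/(\zeta_j-\zeta_i)$ for $i\ne j$, and $Y_{ii}=0$. Then $[\zeta,Y]=-F$ and $Y^\#=-Y$. By (11),

$$
\|Y\|_{s_{p+1}}\le4\epsilon_p\sup_{r>0}r^{16}e^{-2^{-p-2}sr}\le C_s2^{16p}\epsilon_p\le C_s2^{-p}\delta .\tag{C2}
$$

Set $X_{p+1}=X_pe^Y$ and $\xi_{p+1}=\xi_p+d$. Then $X_{p+1}^\#X_{p+1}=1$, and

$$
E_{p+1}=e^{-Y}(\zeta+F)e^Y-\zeta=\int_0^1dr\,\big(e^{-Y}Fe^Y-e^{-rY}Fe^{rY}\big).
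$$

If $C_s\delta\le1$, this gives

$$
\epsilon_{p+1}\le C_s'2^{16p}\epsilon_p^2\le C_s'2^{-18p}\delta^2 .
$$

Summing (C2) over all steps gives $\|X_{p+1}-1\|_{s_{p+1}}\le e^{2C_s\delta}-1$. Both bounds in (C1) therefore propagate if $\delta_0$ is small enough, depending only on $s$.

Every step is continuous in $K$, and $X_p$ and $\xi_p$ converge uniformly in $K$. The limits satisfy

$$
X^{-1}(\zeta+\xi+K)X=\zeta,\qquad|\xi_j|\le2\sum_p\epsilon_p\le3\delta .\qquad∎
$$

## References

[1] A. B. Jaiswal, A. Pandey and R. Prakash, EPL **127**, 30004 (2019).

[2] R. Hamazaki, K. Kawabata, N. Kura and M. Ueda, Phys. Rev. Research **2**, 023286 (2020).

[3] Z. Xiao, Z. Chen and S. Ryu, arXiv:2609.00164.

[4] K. Kawabata, arXiv:2609.35230.

[5] L. Sá, P. Ribeiro and T. Prosen, Phys. Rev. X **10**, 021019 (2020).

[6] T. Kanazawa and T. Wettig, Phys. Rev. D **104**, 014509 (2021), arXiv:2104.05846; see also arXiv:2111.04573.

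[7] L. Alvarez-Gaumé and P. Ginsparg, Nucl. Phys. B **243**, 449 (1984).

[8] L. L. Salcedo, arXiv:0807.1696.

[9] W. Bock, J. Smit and J. C. Vink, arXiv:hep-lat/9306012.

[10] I. Barbour et al., Nucl. Phys. B **368**, 390 (1992).

[11] S. Friedland, Linear Algebra Appl. **12**, 127 (1975).

[12] I. M. Lifshitz, Adv. Phys. **13**, 483 (1964).

[13] W. Craig, Commun. Math. Phys. **88**, 113 (1983).

[14] J. Pöschel, Commun. Math. Phys. **88**, 447 (1983).

[15] C. B. Naves, T. Klein Kvorning and J. Larson, arXiv:2604.00118.

[16] I. G. Macdonald, *Symmetric Functions and Hall Polynomials*, 2nd ed. (Oxford University Press, 1995).

[17] P. J. Forrester, arXiv:2411.07356.
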